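# Approximating solution concepts from polynomially many coalitions: a threshold between convex and 3-monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some values of a cooperative game are known, a solution concept can be approximated by its weak solution, the union of its outcomes over all extensions in a given class. We ask how many coalitions, chosen in advance, make this approximation accurate for every $n$-person game of the class. The error is the fraction of the total excess that may be misallocated.

For convex games, no anonymous solution concept that selects from the core can be approximated from polynomially many coalitions: the worst-case error tends to its trivial value $1$. For 3-monotone games, an explicit family of $n^{O(1/\varepsilon)}$ coalitions determines the Shapley value with error $\varepsilon$. For fixed error, quasi-polynomially many coalitions suffice for the Shapley value of convex games. On superadditive games, every anonymous concept that selects imputations and gives nothing to null players needs exponentially many.

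## 1 Introduction

A cooperative game of $n$ players consists of $2^n$ numbers, and in applications few of them can be measured. Incomplete games model this situation. Their extensions have been described for several families of known coalitions [2, 3, 4], and the choice of coalitions to reveal is studied in [5]. Černý [1] proposed to approximate a solution concept by its *weak solution* and analysed the case where only the singletons and the grand coalition are known. He asked where, in the hierarchy of $k$-monotone games between convex and positive games, the approximations become nontrivial. He also asked how their strength trades off against the available information.

We settle the first question for polynomially many known coalitions, chosen in advance. The change occurs between $k=2$ and $k=3$. For convex games, the worst-case approximation is asymptotically trivial for *every* anonymous core selector, so no new solution concept with these two properties can avoid the problem. For 3-monotone games, the Shapley value can be approximated to any fixed accuracy.

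The closest earlier results are the following.

- Liben-Nowell et al. [6] gave a fully polynomial randomised scheme for the Shapley value of monotone convex games and ruled out a deterministic counterpart. Exact computation under bounded interaction order is studied in [7].
- For positive games, a polynomial bound follows by averaging marginal vectors over approximately min-wise independent permutations [8, 9]. This uses the nonnegativity of all dividends, which 3-monotone games lack.
- Chekuri, Ueltzen and Vondrák [10] showed that bounded independence does not suffice to approximate submodular functions. Adamczyk, Ueltzen and Vondrák [11] then constructed a polynomial family that approximates the average value of every nonnegative submodular function. Our lower bound shows that anonymous core selectors admit no such family.

Sections 2 and 3 introduce complete and incomplete games. Section 4 contains the results and their proofs, and Section 5 lists open problems.

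## 2 Complete cooperative games

We recall only what the proofs need and refer to [12] for more.

**Definition 1.** A *cooperative game* on $N=\{1,\dots,n\}$, $n\ge2$, is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *normalised* if $v(N)=1$ and $v(i)=0$ for all $i\in N$.

A game with positive total excess $v(N)-\sum_i v(i)$ is normalised by subtracting an additive game and rescaling. This preserves the properties defined below, so we work with normalised games.

We write $i$ for $\{i\}$, $x(S)=\sum_{i\in S}x_i$ and $\partial_iv(S)=v(S\cup i)-v(S)$. In particular, $\partial_iv(S)=0$ for $i\in S$. The symbol $\log$ denotes the binary logarithm.

**Definition 2.** A game $v$ is

1. *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for all disjoint $S,T$;
2. *$k$-monotone* if $\partial_{i_1}\cdots\partial_{i_j}v\ge0$ for all $2\le j\le k$ and all distinct $i_1,\dots,i_j$.

The corresponding classes of normalised games are $S^n$ and $M_k^n$. The *convex* games are $C^n=M_2^n$ and the *positive* games are $P^n=M_n^n$.

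We have $P^n\subseteq\dots\subseteq M_3^n\subseteq C^n\subseteq S^n$, and all these games are nondecreasing. Below, $C$ stands for any of these classes.

A set function $f$ is *submodular* if $\partial_i\partial_jf\le0$ for $i\ne j$, and *supermodular* if $-f$ is submodular. A *polymatroid* is a nondecreasing submodular function with $f(\emptyset)=0$. Polymatroids are closed under sums, positive multiples and truncations $f\mapsto\min(f,r)$ with $r\ge0$.

The *dual* of a normalised game is $v^*(S)=1-v(N\setminus S)$. Passing to the dual preserves the sign of differences of odd order and reverses the sign of those of even order. Hence $v\in C^n$ if and only if $v^*$ is a polymatroid with $v^*(N)=v^*(N\setminus i)=1$ for all $i$. If $v\in M_3^n$, then also $\partial_i\partial_j\partial_lv^*\ge0$ for distinct $i,j,l$.

### 2.1 Solution concepts and payoff vectors

All normalised games have the same imputation set $\mathcal I=\{x\in\mathbb R_+^n\mid x(N)=1\}$. We compare imputations by the amount that must be transferred to turn one into the other:
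$$\operatorname{dist}(x,y)=\tfrac12\|x-y\|_1=\max_{S\subseteq N}\big(x(S)-y(S)\big)\le1 .$$

A permutation $\pi$ of $N$ acts by $(\pi v)(\pi S)=v(S)$ and $(\pi x)_{\pi(i)}=x_i$.

**Definition 3.** A *solution concept* $\mathcal S$ on $C$ assigns a nonempty set $\mathcal S(v)\subseteq\mathcal I$ to every $v\in C$. It is

1. *anonymous* if $\mathcal S(\pi v)=\pi\mathcal S(v)$ for all $v$ and $\pi$;
2. *$\delta$-stable* if $x(S)\ge v(S)-\delta$ for all $v$, all $x\in\mathcal S(v)$ and all $S\subseteq N$;
3. a *core selector* if it is $0$-stable.

It has the *null player property* if $x_i=0$ whenever $x\in\mathcal S(v)$ and $\partial_iv\equiv0$.

No linearity, continuity or computability is assumed.

For a vector $y\in\mathbb R^n$ of distinct arrival times, the *marginal vector* is given by $m_i^v(y)=\partial_iv(\{j\mid y_j<y_i\})$. The *Shapley value* $\phi(v)$ is its expectation under a uniformly random order. Since $m^{v^*}(y)=m^v(-y)$, we have $\phi(v^*)=\phi(v)$.

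**Theorem 1** [13]**.** *Every marginal vector of a convex game lies in its core.*

On convex games, the Shapley value, the nucleolus, the (pre)kernel, the core and the Weber set are all anonymous core selectors.

## 3 Incomplete cooperative games

**Definition 4.** An *incomplete game* $(N,\mathcal K,v)$ specifies the values of $v$ on a family $\mathcal K\subseteq2^N$. We always assume that $\mathcal K$ contains $\mathcal K_{\min}$, which consists of $\emptyset$, $N$ and the singletons. A *$C$-extension* is a game $w\in C$ that agrees with $v$ on $\mathcal K$.

**Definition 5** [1]**.** The *weak solution* $\cup\mathcal S(C,\mathcal K)(v)$ is the union of $\mathcal S(w)$ over all $C$-extensions $w$. The *strong solution* is their intersection.

### 3.1 The error of a weak solution

The weak solution contains the true one. We measure how far beyond it the weak solution can reach.

**Definition 6.** The *error* of $\mathcal K$ is
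$$\operatorname{err}(\mathcal S,C,\mathcal K)=\sup_{v\in C}\ \sup_{x\in\cup\mathcal S(C,\mathcal K)(v)}\ \inf_{y\in\mathcal S(v)}\operatorname{dist}(x,y).$$

Equivalently, the error is the supremum of the Hausdorff distance between $\mathcal S(v)$ and $\mathcal S(w)$ over all $v,w\in C$ that agree on $\mathcal K$. For a one-point concept, it is the worst-case diameter of the weak solution. It never exceeds $1$. If $\mathcal S$ is anonymous, then
$$\operatorname{err}(\mathcal S,C,\pi\mathcal K)=\operatorname{err}(\mathcal S,C,\mathcal K)\quad\text{for every }\pi. \tag{1}$$

Our lower bounds construct a single game on which different relabellings of $\mathcal K$ suggest incompatible payoffs.

**Lemma 2.** *Let $\mathcal S$ be anonymous, let $H_1,\dots,H_t$ be disjoint coalitions, and let $u,w_1,\dots,w_t\in C$. Suppose that for each $j$ there is a permutation $\pi_j$ with $u=w_j$ on $\pi_j\mathcal K$, and that $y(H_j)\ge1-\theta$ for all $y\in\mathcal S(w_j)$. Then $\operatorname{err}(\mathcal S,C,\mathcal K)\ge1-\theta-1/t$.*

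*Proof.* Take $x\in\mathcal S(u)$. Some $j$ satisfies $x(H_j)\le1/t$. The vector $x$ belongs to $\cup\mathcal S(C,\pi_j\mathcal K)(w_j)$, and its distance from every $y\in\mathcal S(w_j)$ is at least $y(H_j)-x(H_j)$. Now apply (1). ∎

### 3.2 Minimal incomplete games

With minimal information, the weak Shapley value does not depend on $k$. For all $k\ge2$,
$$\cup\phi(M_k^n,\mathcal K_{\min})(v)=\{x\in\mathcal I\mid x_i\le\tfrac12\text{ for all }i\}.$$
Indeed, if $S$ is the set of predecessors of $i$ in some order, then the marginal contributions of $i$ in this order and in its reverse sum to at most $v(S\cup i)+v(N\setminus S)\le v(N)+v(i)=1$. Conversely, the vertices of the right-hand side are the Shapley values of the unanimity games of pairs.

This corrects [1, Theorem 18.2], which relies on games $v^k$ that are not convex for $n\ge3$ and positive total excess. No theorem of [1] is used below.

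## 4 Approximations of solution concepts

Once polynomially many coalitions may be known, the hierarchy splits at its first step.

**Theorem 3.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. The following are equivalent.*

1. *For all large $n$, there are an anonymous core selector $\mathcal S_n$ on $M_k^n$ and a family $\mathcal K_n$ of size $n^{O(1)}$ with $\operatorname{err}(\mathcal S_n,M_k^n,\mathcal K_n)\le\varepsilon$.*
2. *$k\ge3$.*

*For $k\ge3$, the Shapley value is such a selector.*

The theorem follows from Theorems 6 and 10, together with $M_k^n\subseteq M_3^n$ for $k\ge3$. Table 1 summarises the quantitative bounds.

**Table 1.** Number of known coalitions for a fixed error $\varepsilon\in(0,1)$.

| Class | Necessary | Sufficient for $\phi$ |
|---|---|---|
| $S^n$ | $2^{\Omega(n)}$, for every anonymous concept with the null player property | $2^n$ |
| $C^n$ | $n^{\Omega(\log n/\log\log n)}$, for every anonymous core selector | $n^{O(\log^3n)}$ |
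| $M_k^n$, $k\ge3$ | – | $n^{O(1/\varepsilon)}$ |

Each assumption of the lower bound for convex games is needed. A fixed marginal vector is a core selector determined by one chain of coalitions, but it is not anonymous. Equal division is anonymous and needs no information, but it is not a core selector. If the coalitions may be chosen adaptively, polynomially many suffice to compute the nucleolus [14].

### 4.1 Core selectors of convex games

We first construct a polymatroid that is small on prescribed sets but maximal on almost all sets. Balcan and Harvey [15] obtained matroids with a similar behaviour when the prescribed sets satisfy an expansion condition. Here the family must be arbitrary.

Our construction imitates Kolmogorov complexity, which is submodular up to logarithmic terms [16]. A set from a short list has a short description, while a random set does not. The role of the universal distribution is played by a fixed point.

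**Lemma 4.** *Let $X$ be a finite set, $\ell\ge2$ an integer and $\mathcal D=\{S\subseteq X\mid|S|\le\ell\}$. For every $\mu_0\colon\mathcal D\to(0,\infty)$ of total mass at most $1/2$, there is $\mu\ge\mu_0$ of total mass at most $1$ such that, for distinct $i,j\in X\setminus S$,*
$$\mu(S\cup i)\le3\ell\,\mu(S)\qquad\text{if }|S|\le\ell-1, \tag{2}$$
$$\mu(S\cup i)\,\mu(S\cup j)\le(3\ell)^2\mu(S)\,\mu(S\cup\{i,j\})\qquad\text{if }|S|\le\ell-2. \tag{3}$$

*Proof.* Let $\Omega$ be the compact convex set of functions $\mu\ge\mu_0$ on $\mathcal D$ of total mass at most $1$. For $\mu\in\Omega$, put $\nu(S)=\sum_{i\in X\setminus S}\mu(S\cup i)$ if $|S|<\ell$, and $\nu(S)=0$ if $|S|=\ell$. For $U\in\mathcal D$, put
$$\kappa(U)=\sum_{\{i,j\}\subseteq U}\frac{\mu(U\setminus i)\,\mu(U\setminus j)}{\nu(U\setminus\{i,j\})},$$
where the sum is over two-element subsets. The denominators are positive, so $\nu$ and $\kappa$ depend continuously on $\mu$.

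We have $\sum_S\nu(S)=\sum_U|U|\mu(U)\le\ell$. The terms of $\sum_U\kappa(U)$ with $U\setminus\{i,j\}=S$ contribute at most $\nu(S)/2$, so $\sum_U\kappa(U)\le\ell/2$. Therefore
$$\mu\mapsto\mu_0+\frac{\nu+\kappa}{3\ell}$$
maps $\Omega$ into itself. By Brouwer's theorem, it has a fixed point. At this point $\nu\le3\ell\mu$, which gives (2). Moreover,
$$\frac{\mu(S\cup i)\mu(S\cup j)}{\nu(S)}\le\kappa(S\cup\{i,j\})\le3\ell\,\mu(S\cup\{i,j\}).$$
Together with $\nu(S)\le3\ell\mu(S)$, this gives (3). ∎

**Lemma 5.** *Let $\mathcal A$ be a family of at most $M$ subsets of a finite set $X$, where $M\ge1$. Let $\ell\ge2$ be an integer and $R=2\ell^2\log(3\ell)$. There is a polymatroid $\rho\le R$ on $X$ such that*

1. *$\rho(A)\le\log(6M)+2R|A|/\ell$ for every $A\in\mathcal A$;*
2. *at most $6\cdot2^R$ subsets of $X$ satisfy $\rho(S)<R$.*

*Proof.* Choose a positive $\mu_0$ of total mass at most $1/2$ with $\mu_0(\emptyset)\ge1/6$ and $\mu_0(A)\ge1/(6M)$ for all $A\in\mathcal A\cap\mathcal D$. Take $\mu$ from Lemma 4. Put $\gamma=\log(3\ell)$ and
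$$g(S)=\log\frac{\mu(\emptyset)}{\mu(S)}+\gamma|S|(4\ell-|S|),\qquad S\in\mathcal D.$$
Then $g(\emptyset)=0$. For $|S|\le\ell-1$ and $i\notin S$, inequality (2) gives
$$\partial_ig(S)\ge-\gamma+\gamma(4\ell-2|S|-1)\ge2\gamma\ell .$$
Thus $g$ is increasing, and $g\ge R$ on sets of size $\ell$. For $|S|\le\ell-2$ and distinct $i,j\notin S$, inequality (3) gives $\partial_i\partial_jg(S)\le2\gamma-2\gamma=0$.

Define $\rho=\min(g,R)$ on $\mathcal D$ and $\rho=R$ elsewhere. This function is nondecreasing. If $|S|\le\ell-2$, then $\partial_i\partial_j\rho(S)\le0$ because truncation preserves this inequality for increasing functions. If $|S|\ge\ell-1$, then $\partial_i\partial_j\rho(S)=\rho(S)-R\le0$. Hence $\rho$ is a polymatroid.

For $A\in\mathcal A\cap\mathcal D$, we have $g(A)\le\log(6M)+4\gamma\ell|A|$, and $4\gamma\ell=2R/\ell$. For larger $A$, the first assertion follows from $\rho\le R$. Finally, $\rho(S)<R$ implies $S\in\mathcal D$ and $\mu(S)>2^{-R}/6$. Since $\mu$ has total mass at most $1$, the second assertion follows. ∎

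**Theorem 6.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $\delta\ge0$, $\mathcal S$ is an anonymous $\delta$-stable solution concept on $C^n$, and $|\mathcal K|\le n^{c\log n/\log\log n}$, then*
$$\operatorname{err}(\mathcal S,C^n,\mathcal K)\ge1-\delta-\varepsilon .$$

*Proof.* We construct the duals of the games required in Lemma 2. Let $\overline{\mathcal K}=\{N\setminus S\mid S\in\mathcal K\}$.

*Parameters.* Put $t=\lceil3/\varepsilon\rceil$, $a=\varepsilon/(1536t)$, $q=\lfloor\sqrt n\rfloor$, $b=\lfloor q/t\rfloor$, and
$$\ell=\Big\lfloor\frac{a\log q}{\log\log q}\Big\rfloor,\quad R=2\ell^2\log(3\ell),\quad\sigma=\frac{8R}{\log q},\quad p=\frac\sigma q,\quad r=\frac{bR}4 .$$
For fixed $\varepsilon$, we have $R=\Theta(\log^2n/\log\log n)$ and $\sigma\to\infty$. For large $n$, we also have $\ell\log(3\ell)\le a\log q$, and
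$$\sigma\le16a\ell,\qquad p\le q^{-1/2},\qquad tbq\le n\le2tbq. \tag{4}$$
Choose $c$ so small that, for large $n$, the number $M=t|\mathcal K|$ satisfies
$$\log(6M)\le\frac{\varepsilon R}{12t}. \tag{5}$$

*Construction.* Fix disjoint coalitions $H_1,\dots,H_t$, each divided into $b$ *cells* of $q$ players. Let $\pi_1,\dots,\pi_t$ be independent uniformly random permutations. For every cell $X\subseteq H_j$, apply Lemma 5 to the family
$$\{\pi_iA\cap X\mid A\in\overline{\mathcal K},\ i\ne j\}.$$
We select the resulting polymatroid $\rho_X$ by a fixed rule that depends only on $X$ and this family. Define
$$F_j(S)=\sum_{\text{cells }X\subseteq H_j}\rho_X(S\cap X),\qquad G_j=\sum_{i\ne j}F_i .$$
Then $F_j$ is independent of $\pi_j$. Call $A\in\overline{\mathcal K}$ *small* if $|A|<2pn$, and *large* otherwise.

*Small sets.* Every cell outside $H_j$ has the trace of $\pi_jA$ in its prescribed family. If $A$ is small, then $|A|\le4tb\sigma$ by (4). Lemma 5.1, (4) and (5) therefore give
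$$G_j(\pi_jA)\le tb\log(6M)+\frac{2R}\ell\,4tb\sigma\le\Big(\frac\varepsilon3+512at\Big)r=\frac{2\varepsilon}3\,r. \tag{6}$$

*Large sets.* We claim that, with positive probability,
$$F_j(\pi_jA)\ge r\quad\text{for all }j\text{ and all large }A. \tag{7}$$
Fix $j$ and condition on the permutations $\pi_i$ with $i\ne j$. Let $B$ contain each player independently with probability $p$. For a cell $X$, Chebyshev's inequality gives $\Pr[|B\cap X|<\sigma/2]\le4/\sigma$. Any particular set of size at least $\sigma/2$ equals $B\cap X$ with probability at most $p^{\sigma/2}\le q^{-\sigma/4}=2^{-2R}$. By Lemma 5.2, every cell $X\subseteq H_j$ satisfies
$$\Pr[\rho_X(B\cap X)<R]\le\frac4\sigma+6\cdot2^{-R}\le\frac12$$
for large $n$. These events are independent for different cells. If $F_j(B)<r$, then fewer than $b/4$ cells attain the value $R$. Hoeffding's inequality thus gives $\Pr[F_j(B)<r]\le e^{-b/8}$.

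Since $F_j$ is nondecreasing, the probability that a uniformly random set of size $s$ has value below $r$ is nonincreasing in $s$. Conditioned on its size, $B$ is uniform, and $|B|\le2pn$ with probability at least $1/2$ by Markov's inequality. Hence $\Pr[F_j(\pi_jA)<r]\le2e^{-b/8}$ for every large $A$. As $b=\Theta(\sqrt n)$, we have $2t|\mathcal K|e^{-b/8}<1$ for large $n$, which proves the claim.

*The games.* Fix permutations that satisfy (7), and define the polymatroids
$$f=\min\Big(1,\frac{F_1+\dots+F_t}r\Big),\qquad f_j=\min\Big(1,\frac{F_j}r+\min\Big(\frac{G_j}r,\frac{2\varepsilon}3\Big)\Big).$$
They agree on $\pi_j\overline{\mathcal K}$. Indeed, on large sets both equal $1$ by (7), and on small sets the inner truncation has no effect by (6).

The sets $N$ and $N\setminus i$ belong to $\overline{\mathcal K}$ and are large. Hence $f=u^*$ and $f_j=w_j^*$ for games $u,w_j\in C^n$ that agree on $\pi_j\mathcal K$. Since $F_j(N\setminus H_j)=0$,
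$$w_j(H_j)=1-f_j(N\setminus H_j)\ge1-\frac{2\varepsilon}3 .$$
By $\delta$-stability, Lemma 2 applies with $\theta=2\varepsilon/3+\delta$. As $1/t\le\varepsilon/3$, the theorem follows. ∎

The constant $1-\delta$ is optimal for $\delta\in[0,1]$. The concept $(1-\delta)\phi+\delta(1/n,\dots,1/n)$ is anonymous and $\delta$-stable, and its error is at most $1-\delta$ already for $\mathcal K_{\min}$. On convex games, polynomial information therefore gives asymptotically the same trade-off between stability and worst-case error as minimal information.

### 4.2 The Shapley value of 3-monotone games

Let $\mathcal B$ consist of all coalitions $\{j\in N\mid\alpha j\bmod1\in J\}$, where $\alpha$ is irrational and $J$ is an arc of the circle $\mathbb R/\mathbb Z$. This family contains $\mathcal K_{\min}$ and is closed under complements. Let $\mathcal B_s$ consist of all intersections of $s$ members of $\mathcal B$, not necessarily distinct.

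**Lemma 7.** *For every $s\ge1$, we have $|\mathcal B_s|\le n^{4s}$.*

*Proof.* The cyclic order of the points $\alpha j\bmod1$ changes only when $\alpha$ crosses a fraction with denominator smaller than $n$. Hence at most $n^2$ cyclic orders occur. Each has at most $n(n-1)+2\le n^2$ cyclic intervals, so $|\mathcal B|\le n^4$. ∎

Let $W_\tau$ be the random coalition that contains each player independently with probability $1-e^{-\tau}$. For every set function $g$,
$$\frac{d}{d\tau}\mathbb E\,g(W_\tau)=\sum_j\mathbb E\,\partial_jg(W_\tau). \tag{8}$$
If $g$ is supermodular, adding the members of $B$ one at a time gives
$$g(S\cup B)\ge g(S)+\sum_{j\in B}\partial_jg(S). \tag{9}$$
The next lemma is a variant of the Poisson clock argument of [17].

**Lemma 8.** *Let $B$ be a random coalition that contains each player with probability $p$. Let $Z$ be the union of a Poisson number, with mean $r$, of independent copies of $B$. Then $\mathbb E\,g(Z)\ge\mathbb E\,g(W_{rp})$ for every supermodular $g$.*

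*Proof.* For $\lambda\in[0,r]$, let $Y_\lambda$ be the union of $W_{(r-\lambda)p}$ and a Poisson number, with mean $\lambda$, of copies of $B$, all independent. Differentiating the Poisson probabilities and using (8), we get
$$\frac d{d\lambda}\mathbb E\,g(Y_\lambda)=\mathbb E\Big[g(Y_\lambda\cup B)-g(Y_\lambda)-p\sum_j\partial_jg(Y_\lambda)\Big],$$
where $B$ is independent of $Y_\lambda$. By (9), the derivative is nonnegative. Compare $\lambda=0$ with $\lambda=r$. ∎

We now define a random order that uses few coalitions. Let $h(j)=\alpha j+\beta\bmod1$, where $(\alpha,\beta)$ is uniform in $[0,1)^2$. The values $h(j)$ are uniform and pairwise independent, because $h(i)$ is independent of $\alpha$ and $\alpha(j-i)\bmod1$ is uniform for $j\ne i$.

Take independent copies $h_1,\dots,h_M$ of $h$, where $M$ is an independent Poisson variable with mean $r$. Player $j$ arrives at time $y_j=\min_ah_a(j)$. Almost surely, all the values $h_a(j)$ are distinct. Put $X=m^{v^*}(y)$ if $M\ge1$, and $X=0$ if $M=0$.

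**Lemma 9.** *If $v\in M_3^n$ and $r\ge1$, then $\mathbb EX_i\ge(1-1/r)\phi_i(v)$ for every player $i$.*

*Proof.* Let $g=\partial_iv^*$. This function is nonnegative and nonincreasing, and it vanishes on coalitions that contain $i$. It is also supermodular. For distinct $j,l\ne i$, the inequality $\partial_j\partial_lg\ge0$ is 3-monotonicity. For pairs that contain $i$, we have $\partial_ig=-g$, so $\partial_j\partial_ig=-\partial_jg\ge0$.

Put $G(\tau)=\mathbb E\,g(W_\tau)=e^{-\tau}\,\mathbb E\,g(W_\tau\setminus i)$. A uniformly random order can be generated by independent exponential arrival times, and $e^\tau G(\tau)$ is nonincreasing. Hence
$$\phi_i(v)=\int_0^\infty G(\tau)\,d\tau,\qquad\int_r^\infty G(\tau)\,d\tau\le G(r). \tag{10}$$

Almost surely,
$$X_i=\sum_{a=1}^Mg\big(\{j\mid y_j<h_a(i)\}\big).$$
Indeed, the index with $h_a(i)=y_i$ yields the marginal contribution of $i$. For every other index, the coalition contains $i$ and the term vanishes. By symmetry among the $h_a$ and the identity $k\Pr[M=k]=r\Pr[M=k-1]$,
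$$\mathbb EX_i=r\int_0^1\mathbb E\,g(Z_p\cup B_p)\,dp .$$
Here $Z_p$ is the union of a Poisson number, with mean $r$, of independent copies of $\{j\mid h(j)<p\}$. The coalition $B_p$ is independent of $Z_p$ and is distributed as $\{j\mid h(j)<p\}$ conditioned on $h(i)=p$. By pairwise independence, $B_p$ contains each player with probability at most $p$.

Condition on $B_p$ and apply Lemma 8 to the supermodular function $S\mapsto g(S\cup B_p)$. Then use (9), $\partial_jg\le0$ and (8). This gives
$$\mathbb E\,g(Z_p\cup B_p)\ge\mathbb E\,g(W_{rp}\cup B_p)\ge G(rp)+pG'(rp).$$
Substituting $\tau=rp$ and integrating by parts, we obtain
$$\mathbb EX_i\ge\int_0^r\Big(G(\tau)+\frac\tau rG'(\tau)\Big)d\tau=\Big(1-\frac1r\Big)\int_0^rG(\tau)\,d\tau+G(r).$$
The lemma now follows from (10). ∎

**Theorem 10.** *Let $s\ge2$ be an integer and $v\in M_3^n$. The values of $v$ on $\mathcal B_s$ determine an imputation $x$ that lies in the core of every convex extension and satisfies $\operatorname{dist}(x,\phi(v))\le4/s$. Consequently,*
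$$\operatorname{err}(\phi,M_3^n,\mathcal B_s)\le\frac8s,\qquad\text{where }|\mathcal B_s|\le n^{4s}.$$

*Proof.* Take $r=s/2$ and $x=\mathbb E[X\mid1\le M\le s]$. If $1\le M\le s$, then almost surely every initial segment of the order is a union of at most $s$ members of $\mathcal B$. Its complement belongs to $\mathcal B_s$, so its value under $v^*$ is known. Thus $x$ is the same convex combination of marginal vectors for all extensions. By Theorem 1, it lies in the core of every convex extension.

Since $X\ge0$, we have $x_i\ge\mathbb E[X_i\mathbf 1_{M\le s}]$. Lemma 9 gives
$$\phi_i(v)-x_i\le\frac{\phi_i(v)}r+\mathbb E[X_i\mathbf 1_{M>s}].$$
The right-hand sides are nonnegative and sum to $1/r+\Pr[M>2r]$. By Chebyshev's inequality, this is at most $2/r=4/s$. Hence $\operatorname{dist}(x,\phi(v))\le4/s$. The same bound holds for every 3-monotone extension, and the triangle inequality bounds the error. ∎

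In particular, the strong core is nonempty for $\mathcal B_s$, and it contains a point within $4/s$ of every point of the weak Shapley value.

### 4.3 The Shapley value of convex games

The bound in Theorem 6 cannot be made exponential. To show this, we use low-dimensional Gaussian vectors, as Adamczyk, Ueltzen and Vondrák [11] do for the average of a submodular function. The additional step is to pass from values to gradients.

A function $L$ on $\mathbb R^n$ is *submodular* if $L(y\vee z)+L(y\wedge z)\le L(y)+L(z)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

**Theorem 11** [18]**.** *Let $Y,Y'$ be Gaussian vectors with the same one-dimensional marginals and $\operatorname{Cov}(Y_i,Y_j)\le\operatorname{Cov}(Y'_i,Y'_j)$ for all $i,j$. Then $\mathbb EL(Y)\ge\mathbb EL(Y')$ for every Lipschitz submodular $L$.*

**Theorem 12.** *For every $\varepsilon\in(0,1)$, there is a family $\mathcal K$ of size $n^{O(\varepsilon^{-4}\log^3n)}$ with $\operatorname{err}(\phi,C^n,\mathcal K)\le\varepsilon$.*

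*Proof.* Put $\lambda=\sqrt{2\ln(2n)}$, $\eta=\varepsilon^2/(16\lambda^2)$ and $D=\lceil4\eta^{-2}\ln n\rceil$. There are unit vectors $a_1,\dots,a_n\in\mathbb R^D$ with $|\langle a_i,a_j\rangle|\le\eta$ for $i\ne j$. Indeed, for normalised random sign vectors, each pair violates this with probability at most $2e^{-D\eta^2/2}\le2/n^2$.

Let $\mathcal K$ consist of the coalitions cut out of these vectors by affine halfspaces. It contains $\mathcal K_{\min}$, and $|\mathcal K|\le(n+1)^{D+1}$ by the Sauer–Shelah lemma. Let $Y_i=\langle a_i,\zeta\rangle$, where $\zeta$ is standard Gaussian in $\mathbb R^D$. The coordinates of $Y$ are almost surely distinct. For $v\in C^n$, the imputation $x=\mathbb E\,m^v(Y)$ is determined by the values on $\mathcal K$. It suffices to prove $\operatorname{dist}(x,\phi(v))\le\varepsilon/2$.

Consider the Lovász extension of the dual,
$$L(y)=\int_{-\infty}^\infty\big(v^*(\{j\mid y_j>\tau\})-\mathbf 1_{\tau<0}\big)\,d\tau .$$
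It is convex [19], and the formula shows that it is submodular and that $L(y+\tau\mathbf 1)=L(y)+\tau$. At points with distinct coordinates, its gradient is $m^v(y)\in\mathcal I$. Hence $L$ is $1$-Lipschitz in the maximum norm.

Let $Z$ be standard Gaussian in $\mathbb R^n$, so that $\mathbb E\|Z\|_\infty\le\lambda$. Put $\Psi(z)=\mathbb EL(z+Z)$ and $\widetilde\Psi(z)=\mathbb EL(z+Y)$. Let $\xi$ be an independent standard normal variable. Use Theorem 11 to compare $Y$ with $\sqrt{1-\eta}\,Z+\sqrt\eta\,\xi\mathbf 1$, and $Y+\sqrt\eta\,\xi\mathbf 1$ with $\sqrt{1+\eta}\,Z$. The term $\sqrt\eta\,\xi\mathbf 1$ does not change the expectation of $L$, so
$$\mathbb EL(z+\sqrt{1-\eta}\,Z)\le\widetilde\Psi(z)\le\mathbb EL(z+\sqrt{1+\eta}\,Z).$$
It follows that $|\widetilde\Psi-\Psi|\le\eta\lambda$ everywhere.

The function $\Psi$ is smooth and $\nabla\Psi(0)=\phi(v)$. Its mixed second derivatives are nonpositive by submodularity. For $H\subseteq N$, Gaussian integration by parts gives
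$$\sum_{i\in H}\frac{\partial^2\Psi}{\partial z_i^2}(z)=\mathbb E\sum_{i\in H}Z_i\,m_i^v(z+Z)\le\lambda .$$
So the second derivative of $\Psi$ in the direction $\mathbf 1_H$ is at most $\lambda$. Together with the convexity of $L$, this yields for $\tau>0$
$$\tau x(H)\le\widetilde\Psi(\tau\mathbf 1_H)-\widetilde\Psi(0)\le\tau\sum_{i\in H}\phi_i(v)+\frac{\tau^2\lambda}2+2\eta\lambda .$$
For $\tau=2\sqrt\eta$, we get $x(H)-\sum_{i\in H}\phi_i(v)\le2\lambda\sqrt\eta=\varepsilon/2$. ∎

### 4.4 Superadditive games

A superadditive game may have an empty core, so we replace stability by the null player property.

**Theorem 13.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $\mathcal S$ is an anonymous solution concept on $S^n$ with the null player property and $|\mathcal K|\le2^{cn}$, then $\operatorname{err}(\mathcal S,S^n,\mathcal K)\ge1-\varepsilon$.*

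*Proof.* Let $t=\lceil1/\varepsilon\rceil$, and take disjoint coalitions $H_1,\dots,H_t$ of size $h=\lfloor n/t\rfloor\ge2$. Let $w_j(S)=1$ if $|S\cap H_j|>h/2$, and $w_j(S)=0$ otherwise. Then $w_j\in S^n$, and the null player property gives $y(H_j)=1$ for all $y\in\mathcal S(w_j)$.

Let $\mathcal L$ consist of the sets of size at least $h/2$ that belong to $\mathcal K$ or whose complement does. Two independent uniformly random sets of prescribed sizes at least $h/2$ are disjoint with probability at most $(1-h/2n)^{h/2}\le e^{-h^2/4n}$. For small $c$ and large $n$, we have $4t^2|\mathcal K|^2e^{-h^2/4n}<1$. Hence there are permutations $\pi_1,\dots,\pi_t$ such that
$$\pi_iA\cap\pi_jB\ne\emptyset\quad\text{for all }i\ne j\text{ and }A,B\in\mathcal L. \tag{11}$$

Call $T$ a *generator of type $j$* if $T\in\pi_j\mathcal K$ and $w_j(T)=1$. Let $u(S)=1$ if $S$ contains a generator, and $u(S)=0$ otherwise. Generators of the same type intersect because they contain majorities of $H_j$. Generators of different types intersect by (11). Thus $u$ is superadditive.

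Suppose $S\in\pi_j\mathcal K$ and $w_j(S)=0$. Then $S$ contains no generator of type $j$, by monotonicity of $w_j$. It contains no generator of another type, by (11) and $|N\setminus S|\ge h/2$. Hence $u=w_j$ on $\pi_j\mathcal K$, and in particular $u$ is normalised. Apply Lemma 2 with $\theta=0$. ∎

For superadditive games, we can also say which coalitions are worth knowing, for all anonymous concepts at once. Let $\mathcal E_d$ consist of the coalitions of size at most $d$ or at least $n-d$. It has $O(n^d)$ members.

**Lemma 14.** *Fix an integer $d\ge1$ and $\alpha<d+1$. There is $r$ such that, for all large $n$ and every $\mathcal K$ with $|\mathcal K|\le n^\alpha$, some permutations $\pi_1,\dots,\pi_r$ admit no chain $S_1\subseteq\dots\subseteq S_r$ with $S_j\in\pi_j\mathcal K\setminus\mathcal E_d$.*

*Proof.* Choose $b\ge2$ with $\alpha(b+1)<(d+1)(b-1)$, put $r=2b+1$, and take independent uniformly random permutations. In any such chain, either the first $b+1$ sets or the complements of the last $b+1$ sets form a chain with sizes $d+1\le s_1\le\dots\le s_{b+1}\le n/2$.

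Independent uniformly random sets of these sizes are nested with probability at most
$$\prod_{j=1}^b\Big(\frac{s_{j+1}}n\Big)^{s_j}\le\prod_{j=1}^b\Big(\frac{s_{j+1}}n\Big)^{d+1}2^{d+1-s_j}\le\prod_{j=2}^b\frac{s_j^{d+1}\,2^{d+1-s_j}}{n^{d+1}}=O\big(n^{-(d+1)(b-1)}\big).$$
The last step uses that $s^{d+1}2^{-s}$ is bounded. There are at most $2n^{\alpha(b+1)}$ choices of the sets, so the total probability tends to $0$. ∎

**Theorem 15.** *Fix an integer $d\ge1$ and $\alpha<d+1$. There is a constant $\Lambda$ such that, for all large $n$, every anonymous $\mathcal S$ on $S^n$ and every $\mathcal K$ with $|\mathcal K|\le n^\alpha$,*
$$\operatorname{err}(\mathcal S,S^n,\mathcal E_d)\le\Lambda\operatorname{err}(\mathcal S,S^n,\mathcal K).$$

*Proof.* For $v\in S^n$ and $\mathcal F\supseteq\mathcal K_{\min}$, let $v_{\mathcal F}(S)$ be the largest total value of pairwise disjoint members of $\mathcal F$ contained in $S$. Then $v_{\mathcal F}$ is the pointwise smallest game in $S^n$ that agrees with $v$ on $\mathcal F$.

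Take the permutations from Lemma 14. Put $v_0=v$ and $v_j=(v_{j-1})_{\pi_j\mathcal K\cup\mathcal E_d}$. All these games agree with $v$ on $\mathcal E_d$, so they are at least $\underline v=v_{\mathcal E_d}$.

Suppose $v_j(S)>\underline v(S)$ for some $j\ge1$. Since $\underline v$ is superadditive and nondecreasing, some member $T\subseteq S$ of an optimal packing satisfies $v_{j-1}(T)>\underline v(T)$. This forces $T\in\pi_j\mathcal K\setminus\mathcal E_d$. Starting from $j=r$ and repeating this step would produce a chain excluded by Lemma 14. Hence $v_r=\underline v$.

The games $v_{j-1}$ and $v_j$ agree on $\pi_j\mathcal K$. By (1), the Hausdorff distance between $\mathcal S(v)$ and $\mathcal S(\underline v)$ is therefore at most $r\operatorname{err}(\mathcal S,S^n,\mathcal K)$. Games that agree on $\mathcal E_d$ have the same $\underline v$, so $\Lambda=2r$ works. ∎

For example, on superadditive games no family of $n^{1.99}$ coalitions improves the error of an anonymous concept by more than a constant factor over the $2n+2$ coalitions of $\mathcal E_1$.

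## 5 Conclusion

With polynomially many coalitions fixed in advance, some anonymous core selector of $k$-monotone games can be approximated exactly when $k\ge3$. For convex games, the number of coalitions needed is superpolynomial but at most quasi-polynomial. These statements are asymptotic and concern the worst case. The constants in Theorem 6 are too weak to say anything about small games.

Three questions remain open.

1. For convex games, the exponent of $n$ lies between $\Omega(\log n/\log\log n)$ and $O(\log^3n)$. What is its true order?
2. For fixed $k\ge3$, how does the smallest error attainable with $n^s$ coalitions decay with $s$? Theorem 10 gives $O(1/s)$ and uses differences of order at most three.
3. Does Theorem 15 have an analogue for convex games, that is, one family that is nearly optimal for all anonymous solution concepts?
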